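# THE COMPLEXITY OF THE CLOSEDNESS PROBLEM FOR THE DIFFERENCE OF CONVEX SETS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every separable Banach space $E$, the set of pairs of closed convex sets with closed difference is located in the projective hierarchy. It is Borel if $\dim E\le 2$, complete coanalytic in the other reflexive spaces, and $\Pi^1_2$-complete in all nonreflexive spaces. For bounded sets the dividing line is different: the problem is coanalytic if $\dim E^{**}/E<\infty$ and $\Pi^1_2$-complete otherwise. The same line separates the separable spaces in which the extreme points of every closed bounded convex set form a Borel set from the others. The validity of exact Fenchel duality is complete coanalytic in every separable space of dimension at least two.

**Keywords** Difference of convex sets, Infimal convolution, Quasi-reflexive space, Extreme point, Projective set

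**2020 MR Subject Classification** 46B10, 46A55, 03E15, 49N15

## §1. Introduction

Let $E$ be a real Banach space and let $A$, $B$ be nonempty closed convex subsets of $E$. Many existence and duality theorems come down to the question whether $A-B$ is closed. In [17], F. Zhou deduced from the theorem of Attouch and Brezis [2] that, for reflexive $E$, the answer is positive in two cases: when $A$ is bounded, and when $A$ is finite dimensional and the intersection $\mathrm{ca}A\cap\mathrm{ca}B$ of the asymptotic cones is a linear subspace. Other sufficient conditions are given in [3, 7]. Adly, Ernst and Théra [1] determined, in reflexive spaces, the line-free sets $A$ for which $\mathrm{ca}A\cap\mathrm{ca}B=\{0\}$ always suffices.

None of these results characterizes the pairs with closed difference. For two subspaces such a characterization exists: the open mapping theorem replaces the statement "for every $z\in\overline{A-B}$ there are $a,b$ with $z=a-b$" by an estimate that can be checked on countable dense subsets. We shall decide in which separable spaces a quantifier can be removed from this statement for convex sets.

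To make the question precise, we give the closed subsets of $E$ their usual (Effros) Borel structure. A property of $(A,B)$ is *coanalytic*, or $\Pi^1_1$, if it has the form
$$\text{for every }\omega,\quad R(A,B,\omega), \tag{1.1}$$
where $R$ is Borel and $\omega$ runs over a standard Borel space. For instance, $\omega$ may be a sequence of points, functionals and real numbers. Both hypotheses of [17] have this form. A property is $\Pi^1_2$ if it has the form
$$\text{for every }\omega\text{ there is }\omega'\text{ such that}\quad R(A,B,\omega,\omega'), \tag{1.2}$$
as the definition of closedness does. A $\Pi^1_1$-complete property is not Borel. A $\Pi^1_2$-complete property cannot be put in the form (1.1), nor in the form "there is $\omega$ such that for every $\omega'$".

Let $\mathrm{Cl}(E)$ be the set of pairs $(A,B)$ of nonempty closed convex sets such that $A-B$ is closed. Let $\mathrm{Cl}_b(E)$ consist of those pairs in $\mathrm{Cl}(E)$ for which $A$ and $B$ are bounded. Recall that $E$ is *quasi-reflexive* if $\dim E^{**}/E<\infty$; the space of James [9] is a nonreflexive example. Our main result is the following.

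**Theorem 1.1.** *Let $E$ be a separable Banach space.*

(1) *The set $\mathrm{Cl}(E)$ is Borel if $\dim E\le2$. It is $\Pi^1_1$-complete if $E$ is reflexive and $\dim E\ge3$. It is $\Pi^1_2$-complete if $E$ is not reflexive.*

(2) *The set $\mathrm{Cl}_b(E)$ contains all bounded pairs if $E$ is reflexive. It is $\Pi^1_1$-complete if $0<\dim E^{**}/E<\infty$. It is $\Pi^1_2$-complete if $\dim E^{**}/E=\infty$.*

The first assertion of (2) is classical. The theorem shows that a necessary and sufficient closedness criterion of the form (1.1) exists for all pairs exactly in reflexive spaces, and for bounded pairs exactly in quasi-reflexive spaces. In $c_0$, $\ell_1$, $L_1[0,1]$ or $C[0,1]$ there is none, even for bounded sets.

The quasi-reflexive case is unexpected, because membership in $A-B$ need not be Borel there. The criterion in this case comes from extreme points, and it leads to a characterization of quasi-reflexivity.

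**Theorem 1.2.** *Let $E$ be a separable Banach space.*

(1) *$E$ is reflexive if and only if $A-B$ is a Borel set for all closed bounded convex sets $A,B\subset E$.*

(2) *$E$ is quasi-reflexive if and only if the extreme points of every closed bounded convex subset of $E$ form a Borel set. It is enough to consider the unit balls of equivalent norms.*

Finally, let $\mathrm{Du}(E)$ be the set of pairs $(\Phi,\Psi)$ of proper lower semi-continuous convex functions on $E$ which satisfy the conclusion of the Attouch–Brezis theorem. That is, their domains meet, and
$$(\Phi+\Psi)^*=\Phi^*\Box\Psi^*\quad\text{on }E^*$$
with exact infimal convolution. Here reflexivity plays no role, thanks to the Krein–Šmulian theorem.

**Theorem 1.3.** *If $E$ is a separable Banach space and $\dim E\ge2$, then $\mathrm{Du}(E)$ is $\Pi^1_1$-complete. In particular, no Borel qualification condition is both necessary and sufficient for this formula, even in the plane.*

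The closest earlier results known to us concern other questions of convexity. Jayne and Rogers [10] found a closed bounded convex set whose extreme points do not form a Borel set; see also Kaufman [11]. Kaufman also obtained a $\Sigma^1_2$-complete class of convex subsets of $c_0$ [13], and proved that every nonreflexive space has an equivalent norm whose norm attaining functionals are not Borel [12]. The idea of coding an analytic set by a convex set which is not weakly compact comes from these papers, and Theorem 1.2(1) is close in spirit to [12]. Systems of vectors like those of Lemma 3.3 go back to Davis and Johnson [5], and were used by Ostrovskii to study weak\* derived sets (see [15]).

Two further ingredients are needed here. The first is a description of the whole closure of $A-B$ for the coding sets, which lets us prove that $A-B$ is closed in the positive case. The second is the argument which rules out any $\Pi^1_2$-complete coding by bounded sets when $E$ is quasi-reflexive.

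Notation and quoted results are collected in §2. Theorem 1.1 is proved in §3, and Theorems 1.2 and 1.3 in §4. The proof of one lemma is left to the Appendix.

## §2. Preliminaries

Our reference for descriptive set theory is [14]. If $Z$ is a Polish space, $\mathcal F(Z)$ denotes the family of its nonempty closed subsets, with the $\sigma$-algebra generated by the sets $\{F;\ F\cap U\ne\emptyset\}$, $U$ open. This is a standard Borel space. There are Borel maps $d_n:\mathcal F(Z)\to Z$ such that $\{d_n(F)\}_{n\ge1}$ is a dense subset of $F$ [14, 12.6 and 12.13].

Let $E$ be a separable Banach space, with closed unit ball $B_E$. The maps $d_n$ show that the convex sets form a Borel subset $\mathcal C(E)$ of $\mathcal F(E)$, and so do the bounded convex sets $\mathcal C_b(E)$. They also show that the relation $x\in A$ and the maps
$$A\mapsto\sup_A f,\qquad (A,B)\mapsto\overline{A-B},\qquad F\mapsto\overline{\mathrm{conv}}\,g(F)$$
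are Borel, for $f\in E^*$ and $g:Z\to E$ continuous. Proper lower semi-continuous convex functions are identified with their epigraphs, which form a Borel subset of $\mathcal C(E\times\mathbb R)$.

For $\Gamma=\Pi^1_1$ or $\Pi^1_2$, a subset of a standard Borel space is *$\Gamma$-hard* if every $\Gamma$ subset of the Cantor space $2^{\mathbb N}$ is its inverse image under a Borel map. It is *$\Gamma$-complete* if it also belongs to $\Gamma$.

We use the following known results.

(F1) (Lusin–Souslin [14, §15.A]) The image of a Borel set under an injective Borel map between standard Borel spaces is Borel.

(F2) (Arsenin–Kunugui [14, 18.18]) Let $X$ be standard Borel and $Z$ Polish. If $R\subset X\times Z$ is Borel and all its sections $R_x$ are $\sigma$-compact, then its projection on $X$ is Borel.

(F3) (A consequence of the Jankov–von Neumann theorem [14, 18.1 and 21.10]) Let $g:Z\to Z'$ be a continuous map between Polish spaces. Every finite positive Borel measure on $Z'$ which is carried by $g(Z)$ is the image under $g$ of a positive Borel measure on $Z$.

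(F4) (Edgar [8]) Let $K$ be a closed bounded convex subset of a separable Banach space with the Radon–Nikodým property. Every point of $K$ is the barycenter of a probability measure carried by the set $\mathrm{ext}K$ of extreme points.

(F5) (Davis–Lindenstrauss [6]) If a Banach space $Y$ is not quasi-reflexive, then $Y^*$ contains a subspace which is total but not norming.

## §3. Proof of Theorem 1.1

The first two lemmas give the criterion for bounded sets.

**Lemma 3.1.** *Let $E$ be a separable Banach space with the Radon–Nikodým property. Let $A,B\in\mathcal C_b(E)$ and $K=\overline{A-B}$. Then $A-B$ is closed if and only if $\mathrm{ext}K\subset A-B$. Moreover, a point of $\mathrm{ext}K$ has at most one representation $a-b$ with $a\in A$, $b\in B$.*

**Proof.** Necessity is clear. Suppose that $\mathrm{ext}K\subset A-B$ and let $z\in K$. By (F4) and (F3) there is a probability measure $\lambda$ on $A\times B$ such that
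$$z=\int a\,d\lambda(a,b)-\int b\,d\lambda(a,b).$$
The two integrals belong to $A$ and $B$ respectively, so $z\in A-B$.

If $z=a-b=a'-b'$, then $z$ is the midpoint of $a-b'$ and $a'-b$. When $z$ is extreme, this gives $a-b'=z$. Hence $b'=b$ and $a'=a$. ∎

**Lemma 3.2.** *If $E$ is separable and quasi-reflexive, then $\{(K,z)\in\mathcal C_b(E)\times E;\ z\in\mathrm{ext}K\}$ is Borel.*

**Proof.** Put $d=\dim E^{**}/E$ and $X=\{(K,z)\in\mathcal C_b(E)\times E;\ z\in K\}$. Since $E^{**}$ is separable, $E^*$ has a dense sequence $(f_k)$, and $Z=(B_{E^{**}},w^*)$ is compact and metrizable. For $(K,z)\in X$ set
$$W(K,z)=\Big\{w\in Z;\ f_k(z)+|\langle w,f_k\rangle|\le\sup_Kf_k\ \text{ for all }k\Big\}.$$
This set is compact, convex and symmetric, and the relation $w\in W(K,z)$ is Borel. By the Hahn–Banach theorem, a vector $w\in B_E$ belongs to $W(K,z)$ if and only if $z\pm w\in K$. Thus $z$ fails to be extreme if and only if $W(K,z)\cap E\neq\{0\}$.

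Let $X_1$ be the set of $(K,z)$ such that $W(K,z)$ contains $d+1$ linearly independent vectors. The independent $(d+1)$-tuples form an open subset of $Z^{d+1}$, so $X_1$ is Borel by (F2). If $(K,z)\in X_1$, the subspace $\bigcup_n nW(K,z)$ has dimension greater than $d$. It therefore meets $E\setminus\{0\}$, and $z$ is not extreme.

If $(K,z)\in X\setminus X_1$, the set
$$\{w\in E;\ 0<\|w\|\le1,\ z\pm w\in K\}$$
lies in a finite dimensional subspace, and so it is $\sigma$-compact. By (F2) again, the pairs in $X\setminus X_1$ for which it is nonempty form a Borel set $X_2$. The set in the statement is $X\setminus(X_1\cup X_2)$. ∎

The lower estimates rest on the next lemma, which is proved in the Appendix.

**Lemma 3.3.** *Let $Y$ be a separable Banach space and let $r$ map $\mathbb N$ onto a set $I$. Assume either that $I$ has one element and $Y$ is not reflexive, or that $Y$ is not quasi-reflexive. Then there are $u_m\in B_Y$, $u_m^*\in Y^*$ $(m\in\mathbb N)$ and $\varphi_i\in Y^*$ $(i\in I)$ such that*
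$$u_n^*(u_m)=\delta_{nm},\qquad \varphi_i(u_m)=\delta_{i,r(m)},$$
*and the $u_m^*$ separate the points of the closed linear span of the $u_m$.*

In what follows $N$ stands for $\mathbb N$ or $\mathbb N^{\mathbb N}$, and $\Omega$ is a metrizable compactification of $N$, chosen as follows.

If $N=\mathbb N$, then $\Omega=\mathbb N\cup\{\infty\}$.

If $N=\mathbb N^{\mathbb N}$, then $\Omega$ is the set of all finite or infinite sequences in $\mathbb N$, including the empty one. For a finite sequence $p$, of length $|p|$, let $[p]\subset\Omega$ consist of $p$ and all its extensions. Identifying a sequence with the set of its finite initial segments, we regard $\Omega$ as a closed subset of a countable power of $\{0,1\}$. Then $\Omega$ is compact, each $[p]$ is open and closed, and $N$ inherits its usual topology.

Convergence of measures will mean weak convergence on the compact space concerned. We consider two conditions on a continuous map $j:N\to Y$. In both, $\mu_n$ and $\mu_n'$ are arbitrary finitely supported probability measures on $N$ which converge to probability measures $\mu$ and $\mu'$ on $\Omega$.

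(H1) *If $\int j\,d\mu_n$ converges in norm, then $\mu(N)=1$.*

(H2) *The map $j$ is bounded. If $\int j\,d(\mu_n-\mu_n')$ converges in norm to $y$, then $\mu$ and $\mu'$ coincide on $\Omega\setminus N$, and $y=\int_Nj\,d(\mu-\mu')$.*

Taking for $\mu_n'$ a fixed Dirac measure, we see that (H2) implies (H1).

**Lemma 3.4.** *Let $Y$ be a separable Banach space.*

(i) *If $Y\ne\{0\}$, there is a map $j:\mathbb N\to Y$ satisfying* (H1).

(ii) *If $Y$ is not reflexive, there is a map $j:\mathbb N\to Y$ satisfying* (H2).

(iii) *If $Y$ is not reflexive, there is a bounded continuous map $j:\mathbb N^{\mathbb N}\to Y$ satisfying* (H1).

(iv) *If $Y$ is not quasi-reflexive, there is an injective continuous map $j:\mathbb N^{\mathbb N}\to Y$ satisfying* (H2).

**Proof.** (i) Take $j(m)=mv$ with $v\ne0$. If $\int j\,d\mu_n$ converges, there is $C$ such that $\mu_n\{m;\ m\ge k\}\le C/k$ for all $n,k$. Hence $\mu\{\infty\}=0$.

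(ii) Apply Lemma 3.3 with $I=\{1\}$ and put $j(m)=u_m$. The limit $y$ in (H2) lies in the closed span of the $u_m$, and $u_m^*(y)=(\mu-\mu')\{m\}$. Therefore
$$y=\sum_m(\mu-\mu')\{m\}\,u_m.$$
Since $\varphi_1$ vanishes at each $\int j\,d(\mu_n-\mu_n')$, we get $0=\varphi_1(y)=\mu(\mathbb N)-\mu'(\mathbb N)$. Thus $\mu\{\infty\}=\mu'\{\infty\}$.

For (iii) and (iv) we index the vectors of Lemma 3.3 by the nonempty finite sequences, and put
$$j(\sigma)=\sum_{k\ge1}2^{-k}u_{\sigma|k}\qquad(\sigma\in\mathbb N^{\mathbb N}).$$
This map is bounded, continuous and injective. For a finite signed measure $\theta$ on $\Omega$, set
$$J(\theta)=\sum_{|p|\ge1}2^{-|p|}\,\theta[p]\,u_p.$$
The series converges absolutely, and $J(\theta)=\int j\,d\theta$ if $\theta$ is carried by $N$. The sets $[p]$ are open and closed, and the $u_p^*$ separate the points of the closed span. Consequently
$$\theta_n\to\theta\ \text{ and }\ \|J(\theta_n)-y\|\to0\quad\Longrightarrow\quad y=J(\theta). \tag{3.1}$$

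(iii) Take $I=\{1\}$. If $J(\mu_n)$ converges in norm, then (3.1) gives
$$1=\lim_n\varphi_1(J(\mu_n))=\varphi_1(J(\mu))=\sum_{k\ge1}2^{-k}\mu\{\omega;\ \omega\text{ has length at least }k\}.$$
This forces $\mu(N)=1$.

(iv) Let $I$ be the set of all finite sequences, and let $r(q)$ be $q$ with its last term removed. Since $[p]$ is the disjoint union of $\{p\}$ and of the sets $[q]$ with $r(q)=p$, we have
$$\varphi_p(J(\theta))=2^{-|p|-1}\big(\theta[p]-\theta\{p\}\big). \tag{3.2}$$
Let $\theta_n=\mu_n-\mu_n'$ and $\theta=\mu-\mu'$, and suppose that $J(\theta_n)\to y$. By (3.1), $y=J(\theta)$. Moreover $\theta_n\{p\}=0$ and $\theta_n[p]\to\theta[p]$. Passing to the limit in (3.2), we obtain $\theta\{p\}=0$ for every finite sequence $p$. As $\Omega\setminus N$ is countable, $\theta$ is carried by $N$. This proves (H2). ∎

Now suppose that $E=Y\oplus\mathbb Rv_1\oplus\mathbb Rv_2$, where $Y$ is a closed subspace of codimension two, and put
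$$\gamma(s)=sv_1+s^2v_2\qquad(0\le s\le1).$$
If a probability measure on $[0,1]$ gives $\gamma$ the mean value $\gamma(s)$, then its variance is zero, so it equals $\delta_s$. In particular, $\gamma(s)$ is an extreme point of the compact set $Q=\mathrm{conv}\,\gamma([0,1])$.

For a continuous map $j:N\to Y$ and $F\in\mathcal F([0,1]\times N)$, define
$$g(s,\sigma)=\gamma(s)+j(\sigma),\qquad A(F)=\overline{\mathrm{conv}}\,g(F),\qquad B_0=\overline{\mathrm{conv}}\,j(N).$$

**Lemma 3.5.** *Assume that the projection $S$ of $F$ on $[0,1]$ is dense.*

(1) *If $j$ satisfies* (H1), *then*
$$\gamma^{-1}(A(F)-Y)=\gamma^{-1}(A(F)-B_0)=S, \tag{3.3}$$
*and $A(F)-Y$ is closed if and only if $S=[0,1]$.*

(2) *If $j$ satisfies* (H2), *then $A(F)-B_0$ is closed if and only if $S=[0,1]$. Moreover, $\gamma(s)$ is an extreme point of $\overline{A(F)-B_0}$ for every $s\in[0,1]\setminus S$.*

**Proof.** Write $A=A(F)$, and let $\overline F$ be the closure of $F$ in $[0,1]\times\Omega$. Then $\overline F\cap([0,1]\times N)=F$.

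(1) If $(s,\sigma)\in F$, then $\gamma(s)=g(s,\sigma)-j(\sigma)\in A-B_0\subset A-Y$.

Conversely, suppose that $\gamma(s)+y\in A$ for some $y\in Y$. There are finitely supported probability measures $\nu_n$ on $F$ such that $\int g\,d\nu_n\to\gamma(s)+y$. We may assume that $\nu_n$ converges to a probability measure $\nu$ on $\overline F$. The components in $\mathbb Rv_1\oplus\mathbb Rv_2$ and in $Y$ converge separately. Hence the first marginal of $\nu$ is $\delta_s$, and by (H1) its second marginal is carried by $N$. So $\nu$ is carried by $F\cap(\{s\}\times N)$, and $s\in S$. This proves (3.3).

If $S=[0,1]$, then $A-Y=Q+Y$, which is closed. If $S\ne[0,1]$, then $S$ is not closed, and (3.3) shows that neither $A-Y$ nor $A-B_0$ is closed.

(2) We first describe an arbitrary point $z$ of $K=\overline{A-B_0}$. Write
$$z=\lim_n\Big(\int g\,d\nu_n-\int j\,d\mu_n'\Big),$$
where $\nu_n$ and $\mu_n'$ are finitely supported probability measures on $F$ and $N$. We may assume that $\nu_n\to\nu$ on $\overline F$ and $\mu_n'\to\mu'$ on $\Omega$. Let $\nu^0$ be the restriction of $\nu$ to $F$, let $\mu^0$ be the restriction of $\mu'$ to $N$, and let $\rho$ be the first marginal of $\nu-\nu^0$.

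Apply (H2) to the second marginals of the $\nu_n$ and to the $\mu_n'$. It shows that $\nu^0$ and $\mu^0$ have the same mass $\alpha$, and that
$$z=\int_Fg\,d\nu^0-\int_Nj\,d\mu^0+\int_{[0,1]}\gamma\,d\rho. \tag{3.4}$$
The mass of $\rho$ is $1-\alpha$.

Suppose that $S=[0,1]$. By (F3), $\rho$ is the first marginal of a positive measure $\lambda$ on $F$. Let $\lambda'$ be the second marginal of $\lambda$. Then $\nu^0+\lambda$ and $\mu^0+\lambda'$ are probability measures, and (3.4) becomes
$$z=\int_Fg\,d(\nu^0+\lambda)-\int_Nj\,d(\mu^0+\lambda')\in A-B_0.$$
Thus $A-B_0$ is closed. The converse was obtained in the proof of (1).

Finally, let $s\in[0,1]\setminus S$. Since $S$ is dense, $\gamma(s)\in K$. If $z\in K\cap(\gamma(s)+Y)$, then the first marginal of the measure $\nu$ above is $\delta_s$. As $F$ does not meet $\{s\}\times N$, we have $\alpha=0$, and (3.4) gives $z=\gamma(s)$. The projection along $Y$ maps $K$ into $Q$, and we have shown that $\gamma(s)$ is the only point of $K$ over the extreme point $\gamma(s)$ of $Q$. It is therefore extreme in $K$. ∎

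The last lemma supplies sets $F$ which depend on a parameter in a Borel way. Some care is needed, since the sections of a closed set do not in general do so.

**Lemma 3.6.** *Let $P\subset2^{\mathbb N}$. Suppose either that $P$ is $\Pi^1_1$ and $N=\mathbb N$, or that $P$ is $\Pi^1_2$ and $N=\mathbb N^{\mathbb N}$. Then there is a Borel map $t\mapsto F_t$ from $2^{\mathbb N}$ to $\mathcal F([0,1]\times N)$ such that the projection $S_t$ of $F_t$ contains $\mathbb Q_0=\mathbb Q\cap[0,1]$, and*
$$t\in P\iff S_t=[0,1].$$

**Proof.** The space $\mathbb I=[0,1]\setminus\mathbb Q_0$ is homeomorphic to $\mathbb N^{\mathbb N}$. So we can write
$$P=\{t;\ (t,s)\in S'\text{ for all }s\in\mathbb I\},$$
where $S'\subset2^{\mathbb N}\times\mathbb I$ is relatively open in the first case and analytic in the second. Put $S=S'\cup(2^{\mathbb N}\times\mathbb Q_0)$. In the first case the complement of $S$ in $2^{\mathbb N}\times[0,1]$ is a $G_\delta$ set, so $S$ is an $F_\sigma$ set. In the second case $S$ is analytic. In both cases $S$ is the projection of a closed set $H\subset2^{\mathbb N}\times[0,1]\times N$.

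Fix compatible metrics on $2^{\mathbb N}$ and $\Omega$, and use the maximum metric on products. Then $[0,1]\times N$ is totally bounded, so it has a finite $1/k$-net $Z_k\subset\mathbb Q_0\times N$ for each $k$. Let $F_t$ be the closure in $[0,1]\times N$ of
$$\bigcup_{k\ge1}\{x\in Z_k;\ \mathrm{dist}((t,x),H)\le1/k\}.$$
An open set $U$ meets $F_t$ if and only if $\mathrm{dist}((t,x),H)\le1/k$ for some $k$ and some $x\in Z_k\cap U$. Hence $t\mapsto F_t$ is Borel.

Since the $Z_k$ are nets, $F_t$ contains the section $H_t$. Since they are finite and $H$ is closed, every point of $F_t\setminus\bigcup_kZ_k$ belongs to $H_t$. The points of $\bigcup_kZ_k$ have rational first coordinate. So the projection of $F_t$ is exactly the section of $S$ at $t$. ∎

**Proof of Theorem 1.1.** We proceed in three steps.

**Step 1.** *Upper estimates for $\mathrm{Cl}(E)$.* The relation $z\in\overline{A-B}$ is Borel and the relation $z\in A-B$ is analytic. Hence $\mathrm{Cl}(E)$ and $\mathrm{Cl}_b(E)$ are always $\Pi^1_2$.

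Let $E$ be reflexive. By weak compactness, $z\in A-B$ if and only if
$$\exists n\ \forall k\ \exists i,l:\quad\|d_i(A)\|<n\quad\text{and}\quad\|z-d_i(A)+d_l(B)\|<1/k.$$
This relation is Borel, so $\mathrm{Cl}(E)$ is $\Pi^1_1$.

If $\dim E\le1$, every difference is closed. Let $E=\mathbb R^2$, and let $p_K$ be the Euclidean projection onto $K=\overline{A-B}$. We claim that $A-B$ is closed if and only if $p_K(x)\in A-B$ for all $x\in\mathbb Q^2$.

Suppose that $A-B$ is not closed. By the finite dimensional criterion recalled in §1, there is $v\ne0$ in $\mathrm{ca}A\cap\mathrm{ca}B$. Then $A-B$ is a convex union of lines parallel to $v$, so it misses a whole boundary line $L$ of $K$. For each $x$ in the open half-plane bounded by $L$ and disjoint from $K$, we have $p_K(x)\in L$. This proves the claim. For fixed $x$, the map $(A,B)\mapsto p_K(x)$ has a Borel graph and is therefore Borel. Thus $\mathrm{Cl}(\mathbb R^2)$ is Borel.

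**Step 2.** *Upper estimates for $\mathrm{Cl}_b(E)$.* If $E$ is reflexive, the difference of two closed bounded convex sets is weakly compact, hence closed.

Let $E$ be quasi-reflexive. It has the Radon–Nikodým property, being a subspace of the separable dual space $E^{**}$. By Lemma 3.2, the set
$$R=\{(A,B,z)\in\mathcal C_b(E)^2\times E;\ z\in\mathrm{ext}\,\overline{A-B}\}$$
is Borel. So is the set
$$\{(A,B,z,a);\ (A,B,z)\in R,\ a\in A,\ a-z\in B\}.$$
By the last assertion of Lemma 3.1, the map which forgets $a$ is injective on this set. Its image $R'$ is therefore Borel, by (F1). By Lemma 3.1, a bounded pair $(A,B)$ belongs to $\mathrm{Cl}_b(E)$ if and only if $(A,B,z)\notin R\setminus R'$ for every $z$. Thus $\mathrm{Cl}_b(E)$ is $\Pi^1_1$.

**Step 3.** *Lower estimates.* Let $\dim E\ge3$ and let $Y$ be any closed subspace of codimension two. Then $Y\neq\{0\}$, and $Y^{**}/Y$ is isomorphic to $E^{**}/E$. We choose $j$ and $B$ according to the following table.

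| Assumption on $E$ | Class of $P$ | $N$ | Map $j$ | $B$ |
|---|---|---|---|---|
| $\dim E\ge3$ | $\Pi^1_1$ | $\mathbb N$ | Lemma 3.4(i) | $Y$ |
| not reflexive | $\Pi^1_2$ | $\mathbb N^{\mathbb N}$ | Lemma 3.4(iii) | $Y$ |
| not reflexive | $\Pi^1_1$ | $\mathbb N$ | Lemma 3.4(ii) | $B_0$ |
| not quasi-reflexive | $\Pi^1_2$ | $\mathbb N^{\mathbb N}$ | Lemma 3.4(iv) | $B_0$ |

Given $P\subset2^{\mathbb N}$ in the indicated class, take $F_t$ from Lemma 3.6. The map $t\mapsto(A(F_t),B)$ is Borel. By Lemma 3.5, $A(F_t)-B$ is closed if and only if $t\in P$. The first two rows give the hardness assertions in (1). In the last two rows both sets are bounded, which gives those in (2). Together with Steps 1 and 2, this proves Theorem 1.1. ∎

**Remark 3.1.** In each reduction the set $B$ is fixed. In the second row, one can also replace $A(F_t)$ by the unit ball of an equivalent norm.

To see this, let $\pi$ be the projection along $Y$ and put $Q'=\mathrm{conv}(\pm(Q-2v_2))$. Choose $\varepsilon>0$ with $\pi(\varepsilon B_E)\subset\frac12Q'$, and set
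$$U_t=\overline{\mathrm{conv}}\big(\pm(A(F_t)-2v_2)\cup\varepsilon B_E\big).$$
Then $\pi(U_t)$ is dense in $Q'$, and equals $Q'$ if $t\in P$. The functional $xv_1+yv_2\mapsto2sx-y$ takes the positive value $2+s^2-(s'-s)^2$ at $\gamma(s')-2v_2$. It follows that a point of $U_t$ over $\gamma(s)-2v_2$ must lie in $A(F_t)-2v_2$. By (3.3), $U_t-Y$ is closed if and only if $t\in P$.

The closedness of $U_t-Y$ means that $Y$ is proximinal for the norm with unit ball $U_t$. So in a separable nonreflexive space, the equivalent norms for which a given closed subspace of codimension two is proximinal form a $\Pi^1_2$-complete set. For renormings with a prescribed nonclosed image of the unit ball in a quotient, see [16, §5].

## §4. Two Applications

We first apply the construction of §3 to a single analytic set.

**Proof of Theorem 1.2.** Let $S\subset[0,1]$ be a dense analytic set which is not Borel. It is the projection of a closed set $F\subset[0,1]\times\mathbb N^{\mathbb N}$. By adding a free first coordinate to $\sigma$, we may assume that every nonempty section $\{\sigma;\ (s,\sigma)\in F\}$ has at least two points.

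(1) If $E$ is reflexive, the differences in question are closed. If not, take $j$ from Lemma 3.4(iii). Then $A(F)$ and $B_0$ are bounded, and $A(F)-B_0$ is not Borel by (3.3).

(2) If $E$ is quasi-reflexive, Lemma 3.2 applies. Suppose that it is not. Choose $e\in E$ and $e^*\in E^*$ with $e^*(e)=1$. The hyperplane $\ker e^*$ is not quasi-reflexive. We carry out the construction of §3 inside it, with $j$ from Lemma 3.4(iv), and put $K=\overline{A(F)-B_0}$.

If $s\notin S$, then $\gamma(s)\in\mathrm{ext}K$ by Lemma 3.5. If $s\in S$, choose $\sigma\ne\tau$ with $(s,\sigma),(s,\tau)\in F$. Then the two distinct points $\gamma(s)\pm(j(\sigma)-j(\tau))$ belong to $K$. Hence
$$\gamma^{-1}(\mathrm{ext}K)=[0,1]\setminus S,$$
and $\mathrm{ext}K$ is not Borel.

Now take $\varepsilon>0$ with $\varepsilon\|e^*\|\le1/2$. The set
$$U=\overline{\mathrm{conv}}\big(\pm(K+e)\cup\varepsilon B_E\big)$$
is the unit ball of an equivalent norm. We have $e^*\le1$ on $U$, and the face $U\cap\{e^*=1\}$ equals $K+e$. Thus $\mathrm{ext}U\cap\{e^*=1\}=\mathrm{ext}K+e$, and $\mathrm{ext}U$ is not Borel. ∎

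We now turn to duality. The reformulation by epigraphs which opens the next proof is known (see [4]); we recall the argument.

**Proof of Theorem 1.3.** Put $M=\mathrm{epi}\,\Phi^*+\mathrm{epi}\,\Psi^*\subset E^*\times\mathbb R$. We claim that
$$(\Phi,\Psi)\in\mathrm{Du}(E)\iff M\text{ is weak* closed and contains no vertical line}. \tag{4.1}$$
If $(\Phi,\Psi)\in\mathrm{Du}(E)$, then $M=\mathrm{epi}(\Phi+\Psi)^*$, which has both properties. Conversely, if $M$ has both properties, it is the epigraph of a proper weak\* lower semi-continuous convex function $h$. Then $h=\Phi^*\Box\Psi^*$, and this infimal convolution is exact. The conjugate of $h$ on $E$ is $\Phi+\Psi$. By the Fenchel–Moreau theorem, $\Phi+\Psi$ is proper and $h=(\Phi+\Psi)^*$. This proves (4.1).

With its weak\* Borel sets, $E^*$ is a standard Borel space. The map $(\Phi,\varphi)\mapsto\Phi^*(\varphi)$ is Borel, since the supremum may be taken over the points $d_n(\mathrm{epi}\,\Phi)$. We have $(\varphi,c)\in M$ if and only if, for some $k\in\mathbb N$, the weak\* compact set
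$$\{\psi\in kB_{E^*};\ \Phi^*(\varphi-\psi)+\Psi^*(\psi)\le c\}$$
is nonempty. By (F2), this is a Borel relation in $(\Phi,\Psi,\varphi,c)$.

Since $M$ is convex and $E$ is separable, the Krein–Šmulian theorem shows that $M$ is weak\* closed if and only if it contains the limit of each of its weak\* convergent sequences. This is a condition of the form (1.1). So is the absence of vertical lines: for every $\varphi$, there is an integer $k$ with $(\varphi,-k)\notin M$. By (4.1), $\mathrm{Du}(E)$ is $\Pi^1_1$.

For the lower estimate, first let $E=\mathbb R^2$. Let $P\subset2^{\mathbb N}$ be $\Pi^1_1$, and take $F_t\subset[0,1]\times\mathbb N$ from Lemma 3.6. Put
$$\Phi_t(x_1,x_2)=\sup\{sx_1+nx_2-s^2;\ (s,n)\in F_t\},$$
and let $\Psi$ be the indicator function of the line $x_2=0$. Both functions vanish at the origin. The relation $\Phi_t(x)\le c$ is Borel in $(t,x,c)$ and has closed sections in $\mathbb R^3$. Hence $t\mapsto\mathrm{epi}\,\Phi_t$ is Borel, by (F2).

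Since $S_t$ is dense, $(\Phi_t+\Psi)^*(s,y)$ equals $s^2$ for $s\in[0,1]$, and $+\infty$ otherwise. Moreover, $\Psi^*$ is the indicator function of $\{0\}\times\mathbb R$. The inequality $(\Phi_t+\Psi)^*\le\Phi_t^*\Box\Psi^*$ always holds. So $(\Phi_t,\Psi)\in\mathrm{Du}(\mathbb R^2)$ if and only if, for every $s\in[0,1]$,
$$\Phi_t^*(s,y)\le s^2\quad\text{for some }y\in\mathbb R. \tag{4.2}$$

If $(s,n)\in F_t$, then (4.2) holds with $y=n$. Conversely, (4.2) implies $\Phi_t(2s,-\varepsilon)\ge s^2-\varepsilon y$ for every $\varepsilon>0$, that is,
$$\inf\Big\{\frac{(s'-s)^2}{\varepsilon}+n;\ (s',n)\in F_t\Big\}\le y.$$
Letting $\varepsilon\to0$, we find $(s_k,n_k)\in F_t$ with $s_k\to s$ and $n_k\le y+1$. As $F_t$ is closed, $s\in S_t$. Therefore $(\Phi_t,\Psi)\in\mathrm{Du}(\mathbb R^2)$ if and only if $t\in P$.

In general, let $\pi:E\to\mathbb R^2$ be a continuous linear surjection, and consider the pair $(\Phi_t\circ\pi,\Psi\circ\pi)$. It depends on $t$ in a Borel way, because $\pi$ is open. For a proper function $\Theta$ on $\mathbb R^2$, we have $(\Theta\circ\pi)^*\circ\pi^*=\Theta^*$, and $(\Theta\circ\pi)^*=+\infty$ outside the range of $\pi^*$. So this pair belongs to $\mathrm{Du}(E)$ if and only if $t\in P$. ∎

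**Remark 4.1.** The dual formula $(\Phi^*+\Psi^*)^*=\Phi\Box\Psi$ on $E$ behaves quite differently. By [17, Theorem 1.1′] it holds in reflexive spaces, with exact infimal convolution, whenever the difference of the domains of $\Phi^*$ and $\Psi^*$ generates a cone which is a closed subspace. Take for $\Phi$ and $\Psi$ the indicator functions of $A$ and $-B$, with $A$ bounded. Then $\Phi^*$ is finite everywhere, so this qualification condition is satisfied, and the formula says that $A-B$ is closed. The second row of the table in §3 shows that, in every separable nonreflexive space, the validity of the dual formula is $\Pi^1_2$-hard even among the pairs which satisfy the qualification condition.

## Appendix

**Proof of Lemma 3.3.** We first choose a norm closed total subspace $V$ of $Y^*$. If $I$ has one element, let $V$ be the kernel of an element of $Y^{**}\setminus Y$. Its annihilator $V^\perp\subset Y^{**}$ is then a line which meets $Y$ only at $0$.

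Otherwise, let $V$ be the norm closure of the subspace given by (F5). It is total and not norming, and we claim that $V^\perp$ is infinite dimensional. Indeed, $V^\perp\cap Y=\{0\}$. If $V^\perp$ were finite dimensional, there would be $c>0$ such that
$$\sup_{f\in B_V}f(y)=\mathrm{dist}(y,V^\perp)\ge c\|y\|\qquad(y\in Y),$$
and $V$ would be norming.

In both cases, the usual induction gives $\xi_i\in V^\perp$ and $\psi_i\in Y^*$ $(i\in I)$ with
$$\|\xi_i\|<1,\qquad\langle\xi_i,\psi_k\rangle=\delta_{ik}.$$
Note that $\xi_i\notin Y$. Since $Y$ is separable and $V$ is total, some sequence $(f_k)$ in $V$ separates the points of $Y$. Totality also implies that every linear form on a finite dimensional subspace of $Y$ is the restriction of an element of $V$.

We construct $u_m\in B_Y$, $u_m^*\in V$ and $\varphi_{r(m)}\in\psi_{r(m)}+V$ by induction on $m$. Let $G=\mathrm{span}\{u_n;\ n<m\}$ and $i=r(m)$. If $\varphi_i$ has not yet been defined, choose it in $\psi_i+V$ so that it vanishes on $G$.

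Since $\xi_i\notin G$, there is $h\in Y^*$ which vanishes on $G$ and satisfies $\langle\xi_i,h\rangle=1$. By Helly's lemma, there is $u_m\in B_Y$ which takes the same values as $\xi_i$ on the finitely many functionals
$$h,\qquad f_1,\dots,f_m,\qquad u_1^*,\dots,u_{m-1}^*,\qquad\varphi_{r(1)},\dots,\varphi_{r(m)}.$$
As $h(u_m)=1$, we have $u_m\notin G$. So we can choose $u_m^*\in V$ which vanishes on $G$ and satisfies $u_m^*(u_m)=1$.

Because the $\xi_i$ annihilate $V$, this construction gives $u_n^*(u_m)=\delta_{nm}$ and $\varphi_i(u_m)=\delta_{i,r(m)}$ for all $n,m,i$. It also gives $f_k(u_m)=0$ for $m\ge k$. Hence
$$f_k=\sum_{m<k}f_k(u_m)\,u_m^*$$
on the closed linear span of the $u_m$. A vector of this span which is annihilated by all the $u_m^*$ is therefore annihilated by all the $f_k$, and so it is zero. ∎
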